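# Liberty Costs Two Layers: The Depth Needed to Replace Weight Correlations at Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Farquhar, Smith and Gal argued that a deeper mean-field Bayesian neural network can stand in for a shallower one with correlated weights. We determine how much extra depth this takes in the worst case if the network must remain of polynomial size. Two extra hidden layers always suffice, and one does not. We give a ReLU network on $[0,1]^D$, with one hidden layer and jointly Gaussian weights, that no two-hidden-layer mean-field network of size below $\exp(cD^{1/10})$ approximates to a fixed accuracy in 4-Wasserstein distance. The bound allows non-Gaussian mean-field factors, and it holds for exact Bayesian posteriors. Every sample from the target is a small shallow network, so the cost is due entirely to independence.

## 1 Introduction

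A mean-field approximation makes the weights of a Bayesian neural network (BNN) independent. With one hidden layer, this can rule out reasonable predictive distributions at every width [Foong et al., 2020]. Farquhar et al. [2020] proposed that depth repairs the problem. Their Weight Distribution Hypothesis says that the function-space distribution of any full-covariance BNN can be imitated by a deeper mean-field BNN. They support it with a universality result for two hidden layers, and they read their experiments as suggesting that little is gained beyond that threshold.

They also caution that universality may need very large width. This matters because the reason to use a mean-field approximation is that it is cheap. We therefore study a quantitative version of their hypothesis.

> **Efficient Weight Distribution Hypothesis, with $b$ extra layers.** For every fixed $L$, any Gaussian BNN with $L$ hidden layers, size $S$ and arbitrary covariance can be approximated in function-space to error $\epsilon$ by a mean-field BNN with $L+b$ hidden layers and size polynomial in $S/\epsilon$.

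In §3 we show that this is true for $b=2$. Our main result, in §4, is that it is false for $b=1$. The failure occurs at $L=1$, so it concerns exactly the two-hidden-layer networks that are known to be universal. The counterexample is a convolutional layer with a single Gaussian filter.

The underlying obstruction, given in §5, is more general. Even if every first-layer unit is replaced by an arbitrary bounded random function of the input, independent of the other units, one further hidden layer cannot make many patches share a random filter.

## 2 Related Work

Foong et al. [2020] prove restrictions on the predictive variance of Gaussian mean-field ReLU networks with one hidden layer. They also show that two hidden layers can approximate any continuous mean and variance functions. Farquhar et al. [2020, Proposition 4] extend this to predictive marginals, following a remark of Gal [2016]. Neither positive result bounds the width. Coker et al. [2022] show that the optimal mean-field posterior can revert to the prior in wide networks, which concerns what variational inference selects. We know of no earlier superpolynomial lower bound on the size that independence itself forces at two hidden layers.

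Deterministic depth separations are known between one and two hidden layers [Eldan and Shamir, 2016; Daniely, 2017] and, for inputs of superpolynomial magnitude, between all adjacent depths [Safran, 2026]. In these results the target is deeper than the approximator, and they constrain full-covariance networks just as much as mean-field ones. Our target is *shallower* than the approximator.

Our question is closer to the complexity of sampling [Viola, 2012]. We borrow from Lovett and Viola [2011] the idea of comparing a sampler's outputs on two correlated seeds. The Fourier expansion of a hidden layer is standard. The use of random measurements to distinguish vectors comes from quantum information [Sen, 2006], and we prove the version we need.

## 3 Two Extra Layers Suffice

**Networks and Size:** Networks have ReLU hidden layers, an affine output layer and inputs in $[0,1]^D$. A network is *mean-field* if its weights and biases are independent. Their distributions are otherwise arbitrary, and constants are allowed. A network has *size at most $S$* if every layer, including input and output, has at most $S$ units, and every parameter satisfies $\mathbb E\theta^2\le S^2$.

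**Distance in Function-space:** For random networks $f$ and $F$, let

$$W(f,F)=\inf\big(\mathbb E|f_j(x)-F_j(x)|^4\big)^{1/4}.$$

The infimum is over couplings of their parameters. The input $x$ and the output index $j$ are uniform and independent of everything else. This is the 4-Wasserstein distance between the two distributions over functions.

**Proposition 1.** *For each $L$ there is a constant $C_L$ with the following property. Let $F$ have $L$ hidden layers, size at most $S$ (where $S\ge2$) and jointly Gaussian parameters, and let $0<\epsilon<1$. Then there is a Gaussian mean-field network $f$ with $L+2$ hidden layers, size at most $(S/\epsilon)^{C_L}$ and variances at least $(S/\epsilon)^{-C_L}$, such that under some coupling*

$$\mathbb E\sup_x\|f(x)-F(x)\|_\infty^4\le\epsilon^4 .$$

The proof is in Appendix A.1. As in the construction of Farquhar et al., the first hidden layer generates noise and copies the input. Each later layer multiplies one layer's weights, now stored as activations, by their inputs.

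## 4 One Extra Layer Does Not Suffice

**Defining the Target:** Let $r$ be a large integer, $n=r^9$ and $D=rn=r^{10}$. Split the input into patches $x=(a_1,\dots,a_r)$ with $a_p\in[0,1]^n$. Let $\psi:\mathbb R\to\mathbb C$ interpolate $e^{\mathrm it}$ linearly on the grid $r^{-1}\mathbb Z\cap[-n^7,n^7]$, and be constant beyond either end. For a filter $w\in\mathbb R^n$, put

$$F_w(x)=\big(\psi(w\cdot a_1),\dots,\psi(w\cdot a_r)\big)\in\mathbb C^r=\mathbb R^{2r}.$$

For $w\sim\mathcal N(0,n^{10}I)$, this is a one-hidden-layer ReLU network of size at most $D^7$. Only its first weight matrix is random, and that matrix is jointly Gaussian.

We use only two properties of the filter. Write $s$ for the vector of signs of $w$. Call the distribution of $w$ *diffuse* if

$$\max_t\Pr(s=t)\le2^{-n/2}\qquad\text{and}\qquad\Pr\big(n^3\le|w_j|\le n^6\text{ for all }j\big)\ge1-1/r.\tag{1}$$

The Gaussian above is diffuse: its signs are uniform, and the second event fails with probability at most $2/n$.

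**Proposition 2.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for all large $r$ and every diffuse $w$. Every mean-field network $f$ with two hidden layers and $W(f,F_w)\le\epsilon_0$ has size at least $\exp(cD^{1/10})$.*

*This remains true if the parameters entering any one unit are arbitrarily dependent, provided that those entering different units are independent.*

The proof is in Appendix A.2. By Proposition 1, three mean-field hidden layers approximate the Gaussian target at polynomial size. In Appendix A.7 we derive two consequences for Bayesian inference.

**Corollary 1.**

*(a) Suppose that $f$ in Proposition 2 has a Gaussian mean-field distribution $q$ and hidden width $N$. Then $N+\mathrm{KL}(q\,\|\,\mathcal N(0,I))\ge\exp(cD^{1/10})$.*

*(b) Draw $w\sim\mathcal N(0,n^{10}I)$ and observe $F_w$, with independent standard Gaussian noise, at any $r^8/8$ or fewer fixed inputs. With probability $1-o(1)$ over the data, the exact posterior is diffuse, so Proposition 2 applies to it.*

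**Remark 1.** The target's covariance is singular, but this is inessential. The last step of Appendix A.1 adds independent noise of inverse-polynomial variance to every parameter while moving the network by $o(1)$ in $W$.

**Remark 2.** The obstruction lies in the joint distribution. Give each patch its own independent Gaussian filter $w^p$, compute $\mathrm{ReLU}(w^p\cdot a_p+n^7)$ in the first hidden layer, and undo the shift and apply $\psi$ in the second. This small mean-field network gives each output exactly the right distribution, even as a random function of $x$. No score computed separately for each output can tell it from the target. In particular, Proposition 2 is consistent with the marginal universality results in §2.

## 5 Independent Features Cannot Share a Filter

**Defining a Sampler:** An *$M$-sampler* has independent random vectors $\omega_1,\dots,\omega_M$, called *sources*, and arbitrary measurable features $h_u(x;\omega_u)\in[-M,M]$. Its $r$ complex outputs are

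$$f_p(x)=\sum_{j=1}^M\lambda_{pj}P_j(x),\qquad P_j(x)=\prod_{u=1}^M\exp\big(\mathrm iv_{ju}h_u(x;\omega_u)\big).\tag{2}$$

The coefficients are deterministic, with $v_{ju}\in[-M,M]$ and $\sum_j|\lambda_{pj}|\le M$. Once any two of its three weight layers are fixed, a two-hidden-layer mean-field network with bounded parameters is close to a sampler.

**Proposition 3.** *There is an absolute $c_1>0$ such that the following holds for large $r$ and $r\le M\le e^{c_1r}$. Let $f$ be an $M$-sampler, and let $w\in\mathbb R^n$ have any joint distribution with its sources. Suppose that, for independent uniform $x$ and $p$,*

$$\big(\mathbb E|f_p(x)-e^{\mathrm iw\cdot a_p}|^4\big)^{1/4}\le\epsilon_1:=1/200.$$

*Let $\mathcal L=\{t:\Pr(s=t)>2^{-n/10}\}$, which has at most $2^{n/10}$ elements. Then*

$$\Pr\big(\min_j|w_j|\ge n^3\text{ and }s\notin\mathcal L\big)\le1/10.$$

The proof occupies Appendices A.3–A.6. Informally, shifting any one patch by a vector $d$ multiplies its output by the same random variable $e^{\mathrm iw\cdot d}$. So the sampler gives $r$ different expansions of this variable as a short sum of products over the sources. We show that many of these expansions must nearly share a term.

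Each source contributes only one real number, so its coefficients in about $\log M$ expansions satisfy an approximate integer relation. These relations confine the shared term to a small list that does not depend on $d$. Such terms could explain $e^{\mathrm iw\cdot d}$ only if a few sources largely determined the filter. A separate packing argument rules this out.

## 6 Discussion

Depth can replace weight correlations at polynomial cost, and the worst-case price is exactly two hidden layers. Universality begins at two mean-field hidden layers, but efficient approximation of even one-hidden-layer full-covariance networks begins at three.

Several limitations remain. We have not optimized the exponent $1/10$. The lower bound uses many outputs, counts parameter magnitude as part of size, and measures error by a fourth moment, which is needed only for (7). It is proved for targets with $L=1$, and we do not know whether one extra layer suffices for any particular $L\ge2$. Finally, the lower bound applies whatever inference algorithm is used, but Proposition 1 does not say that variational inference will find the network it constructs.

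## References

- B. Coker, W. Bruinsma, D. Burt, W. Pan, F. Doshi-Velez. Wide mean-field Bayesian neural networks ignore the data. AISTATS, 2022.
- A. Daniely. Depth separation for neural networks. COLT, 2017.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
- S. Farquhar, L. Smith, Y. Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. NeurIPS, 2020.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. Annals of Probability, 1992.
- A. Foong, D. Burt, Y. Li, R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. NeurIPS, 2020.
- Y. Gal. Uncertainty in Deep Learning. PhD thesis, University of Cambridge, 2016.
- S. Lovett, E. Viola. Bounded-depth circuits cannot sample good codes. CCC, 2011.
- R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
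- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- P. Sen. Random measurement bases, quantum state distinction and applications to the hidden subgroup problem. CCC, 2006.
- E. Viola. The complexity of distributions. SIAM Journal on Computing, 2012.

## A Proofs

We use one standard approximation fact. Let $R\ge2$ and $0<\delta<1$. Suppose a function on $[-R,R]$ or $[-R,R]^2$ has supremum and Lipschitz constant at most $R^{O(1)}$. Then it is uniformly within $\delta$ of a trigonometric sum whose number of terms, coefficients and frequencies are at most $(R/\delta)^{O(1)}$. To obtain this sum, extend the function periodically by reflection and take a Fejér mean.

### A.1 Proof of Proposition 1

Apply the approximation fact to $(\alpha,t)\mapsto\alpha\,\mathrm{ReLU}(t)$ on $[-R,R]^2$. Each term is a sinusoid of a linear form, which we interpolate piecewise linearly. This gives a one-hidden-layer *multiplier* with error $\delta$ and size $(R/\delta)^{O(1)}$.

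Write the parameters of $F$ as $\theta=\mu+Ag$. Here $g$ is standard Gaussian of dimension at most $2(L+1)S^2$, and the entries of $\mu$ and $A$ have magnitude at most $S$. Let $T=\max(S/\epsilon,T_L)$ for a large constant $T_L$. In this proof, "polynomial" means at most $T^{O_L(1)}$.

The first hidden layer copies $x$ and computes $\mathrm{ReLU}(T+g_j)$ for each $j$, using independent Gaussian biases. Every later hidden layer copies these noise units. On the event $\mathcal G=\{\|g\|_\infty\le T\}$, each parameter of $F$ is therefore a fixed affine function of any hidden layer.

The second hidden layer applies a multiplier to each first-layer weight and its input $x_j=\mathrm{ReLU}(x_j)$. Affine functions of this layer then approximate the first preactivations of $F$. Inductively, hidden layer $l+2$ applies multipliers to the approximate preactivations of hidden layer $l$ of $F$ and their outgoing weights. After layer $L+2$, an affine map approximates the output.

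On $\mathcal G$, all parameters and true preactivations are bounded by $R-1$ for some polynomial $R$. An error $e\le1$ at one stage becomes at most $S(Re+\delta)$ at the next. So an inverse-polynomial $\delta$ gives final error at most $\epsilon/3$.

Off $\mathcal G$, both networks are bounded by a polynomial times $(1+\|g\|_\infty)^{L+1}$. By the Gaussian tail bound and Cauchy–Schwarz, this contributes at most $T^{O_L(1)}e^{-T^2/16}\le\epsilon/3$ in $L^4$.

Finally, add $\sigma g'$ to the parameter vector, with $g'$ an independent standard Gaussian and $\sigma\le1$. Changing one layer at a time shows that the output moves by at most $\sigma T^{O_L(1)}(1+\|g\|_\infty+\|g'\|_\infty)^{L+3}$. An inverse-polynomial $\sigma$ makes this at most $\epsilon/3$ in $L^4$. ∎

### A.2 Proposition 3 Implies Proposition 2

We use the following case of Finner's [1992] inequality. If $\zeta_1,\dots,\zeta_K$ are independent, $K\ge2$, and each event $B_u$ is determined by the variables other than $\zeta_u$, then

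$$\Pr\Big(\bigcap_uB_u\Big)\le\prod_u\Pr(B_u)^{1/(K-1)}.$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_K$ be independent, with $K\ge2$. For each $u$, let $\mathcal L_u$ be a list of at most $Q$ patterns determined by the variables other than $\zeta_u$. Let $s$ be any random pattern, and $E$ an event on which $s$ lies in every list. If $\Pr(E,s=t)\le\delta$ for all $t$, then $\Pr(E)\le Q\delta^{1/K}$.*

*Proof.* By Finner's inequality and the AM–GM inequality,

$$\Pr(E,s=t)\le\delta^{1/K}\Pr\Big(t\in\bigcap_u\mathcal L_u\Big)^{(K-1)/K}\le\frac{\delta^{1/K}}K\sum_u\Pr(t\in\mathcal L_u).$$

Now sum over $t$. ∎

Suppose $f$ has size $S<e^{cr}$, and note that $S\ge D\ge r$. Fix a coupling with error at most $2\epsilon_0$, and pair the real outputs into $r$ complex ones.

**Step 1: Bounding the parameters.** There are at most $6S^2$ parameters. By Markov's inequality, with probability at least $1/2$ they all have magnitude at most $4S^2$. Condition on this event. It is a product event, so different units remain independent.

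We now have $\Pr(s=t)\le2\cdot2^{-n/2}$, and the second event in (1) fails with probability at most $2/r$. When that event holds, $|\psi(w\cdot a)-e^{\mathrm iw\cdot a}|\le1/r$ for every patch $a$. Hence the $L^4$ error between $f_p(x)$ and $e^{\mathrm iw\cdot a_p}$ is $O(\epsilon_0)+o(1)$.

**Step 2: Freeing one layer.** Choose a weight layer $l\in\{1,2,3\}$, including its biases, and condition on the other two. For each unit $u$ fed by layer $l$, let $\omega_u$ be its incoming parameters and $h_u$ its value. These sources are independent, and $|h_u|\le S^{O(1)}$.

Each $f_p$ is now a sum of $O(S)$ fixed univariate functions of fixed linear forms in $(h_u)$. These functions are scaled, shifted ReLUs or constants when $l=1$, and are affine otherwise. Their arguments, values and Lipschitz constants are $S^{O(1)}$. By the approximation fact, $f$ is uniformly within $1/r$ of an $M$-sampler with $r\le M\le S^{O(1)}$, after padding with zero terms. For small $c$, we have $M\le e^{c_1r}$.

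**Step 3: Combining the layers.** Take $\epsilon_0$ small. By Markov's inequality, the conditional $L^4$ error of $f$ is at most $\epsilon_1/2$, except with probability $1/20$.

Let $\mathcal L_l$ consist of the patterns with conditional probability above $2^{-n/10}$. This list is determined by the layers other than $l$, and Proposition 3 gives

$$\Pr(s\notin\mathcal L_l)\le\tfrac1{20}+\tfrac1{10}+\tfrac2r.$$

So $s$ lies in all three lists with probability at least $1/2$. Lemma 1 bounds the same probability by $2^{n/10}(2\cdot2^{-n/2})^{1/3}=o(1)$, a contradiction. ∎

### A.3 Separating Product Functions

Let $\mathcal H=\bigotimes_uL^2(\omega_u)$ be the complex Hilbert space of functions of the sources. A *product function* is $P=\prod_u\phi_u(\omega_u)$ with every $|\phi_u|=1$. For product functions $P,P'$ and a set $J$ of sources, define

$$\Delta_J(P,P')^2=\sum_{u\in J}\big(1-|\langle\phi_u,\phi'_u\rangle|^2\big)=\sum_{u\in J}\mathrm{Var}(\phi_u\overline{\phi'_u}).$$

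We omit $J$ when it contains all sources. The variance is half the mean squared difference of two independent copies. It follows that, for functions of modulus one, standard deviations satisfy

$$\mathrm{sd}(\phi\phi')\le\mathrm{sd}(\phi)+\mathrm{sd}(\phi').\tag{3}$$

Thus $\Delta_J$ is a pseudometric, and it is invariant under multiplication by product functions.

Write $\pi_\phi$ for the orthogonal projection onto $\phi$, and put $K_P=\bigotimes_u\frac12(I+\pi_{\phi_u})$. Let $\omega'$ be obtained from $\omega$ by resampling each source independently with probability $1/2$. Expanding the tensor product gives

$$\langle G,K_PG\rangle=\mathbb E\big[(G\overline P)(\omega)\,(\overline GP)(\omega')\big].\tag{4}$$

**Lemma 2.** *For any finite indexed family $\Gamma$ of product functions, there are positive semidefinite operators $(A_Z)_{Z\in\Gamma}$ summing to $I$ with the following properties. Let $\Gamma'\subseteq\Gamma$ and $A=\sum_{Z\in\Gamma'}A_Z$.*

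*(i) If $P\in\Gamma$ has distance at least $\rho$ from every member of $\Gamma'$, then $\|A^{1/2}P\|^2\le|\Gamma|e^{-\rho^2/32}$.*

*(ii) For all product functions $P,P^*$ and all $G\in\mathcal H$,*

$$|\langle G,AP\rangle|^2\le e^{3\Delta(P,P^*)^2}\langle G,K_{P^*}G\rangle.$$

*Proof.* Let $T_u$ map an orthonormal basis of $L^2(\omega_u)$ to independent standard complex Gaussians, independently for each $u$. This defines a linear isometry.

Take unit vectors $\phi,\phi'$ and put $\delta=1-|\langle\phi,\phi'\rangle|^2$ and $\beta=\mathbb E\big[|T_u\phi|\,|T_u\phi'|\big]$. The operator $\pi_\phi-\pi_{\phi'}$ has eigenvalues $\pm\sqrt\delta$ on the span of $\phi,\phi'$. So $|T_u\phi|^2-|T_u\phi'|^2$ is distributed as $\sqrt\delta$ times the difference of two independent unit exponentials, and its mean absolute value is $\sqrt\delta$. Factoring the difference of squares and applying Cauchy–Schwarz gives $\delta\le(2-2\beta)(2+2\beta)$. Hence $\beta\le1-\delta/8$.

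Let $U$ contain each source independently with probability $1/4$. Write $T_U=\bigotimes_{u\in U}T_u$, and write $Z_U$ for the product of the factors of $Z$ in $U$. Let $B_{U,Z}$ be the event, in the Gaussian probability space, that $Z$ is the first member of $\Gamma$ maximizing $|T_UZ_U|$. Define

$$A_Z=\mathbb E_U\big[(T_U^*\mathbf 1_{B_{U,Z}}T_U)\otimes I_{U^c}\big].$$

These operators are positive semidefinite and sum to $I$.

(i) On $B_{U,Z}$ we have $|T_UP_U|\le|T_UZ_U|$. Write $\beta_u$ for the value of $\beta$ at the $u$-th factors of $P$ and $Z$. Then

$$\langle P,A_ZP\rangle\le\mathbb E_U\prod_{u\in U}\beta_u=\prod_u\Big(\frac34+\frac{\beta_u}4\Big)\le e^{-\Delta(P,Z)^2/32}.$$

Summing over $Z\in\Gamma'$ proves (i).

(ii) The vector $AP$ is an average over $U$ of vectors of norm at most one. The vector for $U$ lies in the range of the projection $\Pi_U=I_U\otimes\bigotimes_{u\notin U}\pi_{\phi_u}$. Therefore

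$$|\langle G,AP\rangle|^2\le\mathbb E_U\langle G,\Pi_UG\rangle=\Big\langle G,\bigotimes_u\tfrac14(I+3\pi_{\phi_u})\,G\Big\rangle.$$

Consider corresponding factors $\phi,\phi^*$ of $P,P^*$, with $\delta=1-|\langle\phi,\phi^*\rangle|^2$. Split a vector $z$ into components $z_0$ parallel and $z_\perp$ orthogonal to $\phi^*$. Then

$$|\langle\phi,z\rangle|^2\le\big(\|z_0\|+\sqrt\delta\|z_\perp\|\big)^2\le(1+3\delta)\big(\|z_0\|^2+\tfrac13\|z_\perp\|^2\big).$$

It follows that $\frac14(I+3\pi_\phi)\preceq(1+3\delta)\cdot\frac12(I+\pi_{\phi^*})$. Taking the tensor product of these inequalities proves (ii). ∎

### A.4 Resampling Half the Sources Changes the Filter

From here through A.6 we assume the hypotheses of Proposition 3, with $c_1$ sufficiently small and $r$ sufficiently large. Constants in $O(\cdot)$ do not depend on $c_1$.

By adding one independent source with feature zero, we may assume that $w$ is a function of $\omega=(\omega_u)$. We keep the name $M$ for the new number of sources, so that $\ell:=\log M\le2c_1r$.

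Let $E$ be the event that

$$\min_j|w_j|\ge n^3,\qquad s\notin\mathcal L,\qquad\mathbb E_{x,p}|f_p(x)-e^{\mathrm iw\cdot a_p}|^2\le1/100.$$

The last condition fails with probability at most $100\epsilon_1^2$. Since $13\epsilon_1+100\epsilon_1^2<1/10$, it suffices to prove

$$\Pr(E)\le13\epsilon_1+o(1).\tag{5}$$

**Lemma 3.** *Fix all sources except $\omega_u$. As $\omega_u$ ranges over the values for which $E$ holds, $s$ takes fewer than $Q=20M^3$ values.*

*Proof.* Give $\mathbb C^r$ the norm $(r^{-1}\sum_p|z_p|^2)^{1/2}$. At a fixed $x$, the vector $f(x)$ is an $M^2$-Lipschitz function of the number $h_u\in[-M,M]$. Dividing this interval into $4M^3$ equal parts shows that at most $4M^3$ possible outputs can be pairwise more than $1/2$ apart.

Suppose that $Q$ values of $\omega_u$ satisfy $E$ and have distinct sign patterns. Any two of their filters $w,w'$ differ by at least $2n^3$ in some coordinate, so $|\mathbb E_ae^{\mathrm i(w-w')\cdot a}|\le n^{-3}$. The $r$ variables $|e^{\mathrm iw\cdot a_p}-e^{\mathrm iw'\cdot a_p}|^2$ are independent, lie in $[0,4]$, and have mean at least $3/2$. By Hoeffding's inequality, the $Q$ target vectors $(e^{\mathrm iw\cdot a_p})_p$ are pairwise more than $1$ apart, except with probability $Q^2e^{-r/32}<1/2$ over $x$.

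Each of the $Q$ outputs is more than $1/4$ from its target with probability at most $0.16$. So, except with probability $0.32$, at least half of them are within $1/4$ of their targets.

Some $x$ has both properties. At that input, $10M^3$ outputs are pairwise more than $1/2$ apart, a contradiction. ∎

**Lemma 4.** *With $\omega'$ as in (4),*

$$\kappa:=\Pr\big(\omega\in E,\ \omega'\in E,\ s(\omega)=s(\omega')\big)\le2\cdot2^{-r^4}.$$

*Proof.* We use the Efron–Stein decomposition [O'Donnell, 2014, Chapter 8]. It writes a real function $g$ as an orthogonal sum $\sum_Ug^{=U}$ over sets of sources, with

$$\mathbb E[g\mid\omega_U]=\sum_{V\subseteq U}g^{=V},\qquad\mathbb E[g(\omega)g(\omega')]=\sum_U2^{-|U|}\|g^{=U}\|^2.$$

Apply this to the indicators of $E_t=E\cap\{s=t\}$. With $m=r^4$, we obtain

$$\kappa\le2^{-m}+\sum_{|U|<m}\ \sum_t\mathbb E\big[\Pr(E_t\mid\omega_U)^2\big].$$

Let $t(\omega_U)$ maximize $\Pr(E_t\mid\omega_U)$. The inner sum is at most $\Pr(E,\,s=t(\omega_U))$.

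For nonempty $U$, apply Lemma 1 to $|U|+1$ variables: the individual sources in $U$, and all remaining sources taken together. Lemma 3 supplies a list for each source in $U$, and $\{t(\omega_U)\}$ is a list for the last variable. Also $\Pr(E_t)\le2^{-n/10}$ for every $t$, because $E$ excludes $\mathcal L$. The inner sum is therefore at most $Q\,2^{-n/(10m)}$. For empty $U$ this bound is immediate.

There are at most $M^{2m}$ sets $U$ in the sum. Hence

$$\kappa\le2^{-r^4}+20M^{2r^4+3}\,2^{-r^5/10},$$

which proves the lemma for small $c_1$. ∎

### A.5 Terms Shared by Many Patches Lie Near a Fixed List

Draw the following auxiliary variables, independently of the sources.

- Draw $d\sim\mathcal N(0,n^{-4}I_n)$ and an independent uniform input $x=(a_1,\dots,a_r)$.
- For each $p\le r$, let $y^p$ be an input whose $p$-th patch is $a_p+d$ modulo $1$. Its other patches are fresh and uniform.
- Draw a fresh uniform input $x^0$ and a uniform index $p_0$. Form $y^0$ from $x^0$, $p_0$ and the same $d$ in the same way.

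Two independence properties follow. First, $y^1,\dots,y^r$ are independent uniform inputs, and are jointly independent of $(d,x^0,y^0)$. Second, $x$ is independent of $(d,x^0,y^0)$.

Using (2), define families of $M^2$ product functions each:

$$\Gamma_p=\{P_{j'}(y^p)\overline{P_j(x)}\}_{j,j'}\quad(1\le p\le r),\qquad\Gamma_0=\{P_{j'}(y^0)\overline{P_j(x^0)}\}_{j,j'}.$$

Put $\rho=\sqrt{320\ell}$ and $k=\lceil8\ell\rceil$. For small $c_1$, we have $k\le r/2$.

**Lemma 5.** *There is a deterministic set $\mathcal P$ of $e^{O(\ell^3)}$ product functions such that the following holds with probability at least $1-1/r$. Every $Z\in\Gamma_0$ that is within $2\rho$ of at least $k$ of the families $\Gamma_1,\dots,\Gamma_r$ is within $O(\ell^2)$ of $\mathcal P$.*

*Proof.* **A covering observation.** Let $\mathcal A,\mathcal B$ be independent random subsets of a pseudometric space, with at most $\alpha$ and $\beta$ points. Fix a radius $R$ and a number $\gamma>0$. We claim that there is a deterministic set $\mathcal C$ of at most $\beta\lceil\alpha/\gamma\rceil$ points such that, except with probability $\gamma$, every point of $\mathcal A$ within $R$ of $\mathcal B$ is also within $R$ of $\mathcal C$.

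To see this, take the union of $N=\lceil\alpha/\gamma\rceil$ fresh copies of $\mathcal B$. If a fixed point is near $\mathcal B$ with probability $z$, then it is near $\mathcal B$ but near none of the copies with probability $z(1-z)^N\le1/N$. Take a union bound over $\mathcal A$, and then fix a suitable realization of the copies.

We use this observation at most $2kM^{2k}$ times, each time with $\gamma=(2rkM^{2k})^{-1}$. The total failure probability is then at most $1/r$.

**Partitioning the sources.** A *type* $\tau$ consists of a set $I\subseteq\{1,\dots,r\}$ of size $k$ and an index $j_q\le M$ for each $q\in I$. There are at most $M^{2k}$ types. Fix one, and write $X_q=P_{j_q}(x)$. Below, a subscript $u$ denotes the factor at source $u$.

For each $u$, the $2^k$ subset sums of $(v_{j_qu})_{q\in I}$ lie in $[-kM,kM]$. Two of them differ by at most $2kM/(2^k-1)\le M^{-2}$. So there is a nonzero $\sigma^u\in\{-1,0,1\}^I$ with $|\sum_q\sigma^u_qv_{j_qu}|\le M^{-2}$. Since $|h_u|\le M$, this gives

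$$\mathrm{sd}\Big(\prod_{q\in I}X_{q,u}^{\sigma^u_q}\Big)\le1/M.\tag{6}$$

Changing the sign of $\sigma^u$ if necessary, choose $p\in I$ with $\sigma^u_p=1$, and put $u$ in the set $J_p$. The sets $(J_p)_{p\in I}$ partition the sources and depend only on $\tau$.

Any $Z$ as in the lemma has a type for which, for every $q\in I$,

$$\Delta(Z,Y_q\overline{X_q})\le2\rho\quad\text{for some }Y_q\in\{P_j(y^q)\}_j .$$

Fix $p\in I$. We show that, on $J_p$, such a $Z$ lies near a deterministic list.

**First covering.** Define a product function $V$ by

$$V_u=Z_u\prod_{q\in I\setminus\{p\}}(Y_{q,u}\overline{Z_u})^{-\sigma^u_q}\quad(u\in J_p),$$

and $V_u=1$ elsewhere. For $u\in J_p$,

$$Y_{p,u}\overline{V_u}=\prod_{q\in I}X_{q,u}^{\sigma^u_q}\ \prod_{q\in I}\big(Y_{q,u}\overline{X_{q,u}}\,\overline{Z_u}\big)^{\sigma^u_q}.$$

By (3), (6) and Minkowski's inequality, $\Delta_{J_p}(Y_p,V)\le R_1:=1+2k\rho$.

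Let $\mathcal B$ contain every $V$ obtained from this formula as $Z$ ranges over $\Gamma_0$ and each $Y_q$ with $q\ne p$ ranges over $\{P_j(y^q)\}_j$. It has at most $M^{k+1}$ members. By the first independence property, it is independent of $\mathcal A=\{P_j(y^p)\}_j$.

Apply the covering observation in $\Delta_{J_p}$. It gives a deterministic set $\mathcal C_{\tau,p}$ of size $e^{O(\ell^2)}$. Outside the failure event, $Y_p$ is within $R_1$ of this set.

**Second covering.** It follows that, in $\Delta_{J_p}$, the function $Z$ is within $R_1+2\rho$ of the set

$$\{V'\overline{X_p}:V'\in\mathcal C_{\tau,p}\}.$$

This set depends only on $x$, so it is independent of $\Gamma_0$. Apply the observation again, with $\mathcal A=\Gamma_0$. We obtain a deterministic set $\mathcal C'_{\tau,p}$ of size $e^{O(\ell^2)}$. Outside the failure events, $Z$ is within $R_1+2\rho$ of it in $\Delta_{J_p}$.

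**Assembling the list.** Form a product function by choosing a type $\tau$ and, for each $p\in I$, taking the factors in $J_p$ from some member of $\mathcal C'_{\tau,p}$. Let $\mathcal P$ contain all functions formed in this way. Then $|\mathcal P|\le e^{O(\ell^3)}$, and $Z$ is within $\sqrt k\,(R_1+2\rho)=O(\ell^2)$ of $\mathcal P$. ∎

### A.6 Completing the Proof of Proposition 3

Write $\mathbb E'$ for expectation over the auxiliary variables. Define the following elements of $\mathcal H$:

$$G_d=e^{\mathrm iw\cdot d},\qquad g_p=f_p(y^p)\overline{f_p(x)},\qquad g_0=f_{p_0}(y^0)\overline{f_{p_0}(x^0)}.$$

For $0\le p\le r$, the function $g_p$ is a combination of members of $\Gamma_p$, with coefficients of total modulus at most $M^2$.

**Step 1: The expansions approximate $G_d$.** Let $e_p(x)=f_p(x)-e^{\mathrm iw\cdot a_p}$. Reduction modulo $1$ changes $a_p+d$ with probability at most $1/n$. When it does not,

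$$|g_p-G_d|\le|e_p(x)|+|e_p(y^p)|+|e_p(x)|\,|e_p(y^p)|.$$

Both inputs are uniform. Applying Cauchy–Schwarz to the last term gives

$$\mathbb E'\|g_0-G_d\|^2=\frac1r\sum_{p=1}^r\mathbb E'\|g_p-G_d\|^2\le\big(2\epsilon_1+\epsilon_1^2+2n^{-1/2}\big)^2\le(4\epsilon_1)^2.\tag{7}$$

**Step 2: Many expansions share a term.** Apply Lemma 2 to the disjoint union $\Gamma$ of $\Gamma_0,\dots,\Gamma_r$, which has at most $2M^3$ members.

Let $\Gamma'\subseteq\Gamma$, and let $g$ be any partial sum of some $g_p$ whose terms all have distance at least $\rho$ from $\Gamma'$. Since $e^{-\rho^2/32}=M^{-10}$, part (i) gives

$$\Big\|\Big(\sum_{Z\in\Gamma'}A_Z\Big)^{1/2}g\Big\|\le M^2\,(2M^{-7})^{1/2}\le1/M.\tag{8}$$

Given the auxiliary variables, draw $Z\in\Gamma$ with probability $\langle G_d,A_ZG_d\rangle$. These probabilities sum to $\|G_d\|^2=1$. By (8), the conditional probability that $Z$ is farther than $\rho$ from $\Gamma_p$ is at most $(\|G_d-g_p\|+1/M)^2$.

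By (7), the unconditional probability is at most $25\epsilon_1^2$, both for $p=0$ and on average over $p\ge1$. By Markov's inequality, except with probability $75\epsilon_1^2$, the function $Z$ is within $\rho$ of $\Gamma_0$ and of at least $r/2$ other families. In that case its neighbor in $\Gamma_0$ satisfies the hypothesis of Lemma 5.

Hence, for some $R=O(\ell^2)$, the function $Z$ is within $R$ of $\mathcal P$ except with probability $75\epsilon_1^2+1/r\le81\epsilon_1^2$.

**Step 3: Restricting to the fixed list.** Let $A$ be the sum of $A_Z$ over those $Z\in\Gamma$ within $R$ of $\mathcal P$. Since $(I-A)^2\preceq I-A$, Step 2 gives $\mathbb E'\|G_d-AG_d\|\le9\epsilon_1$. Together with (7), this gives $\mathbb E'\|G_d-Ag_0\|\le13\epsilon_1$.

Put $H_d=\mathbf 1_EG_d$. Then $\|H_d\|\le1$ and $\langle H_d,G_d\rangle=\Pr(E)$, so

$$\Pr(E)\le13\epsilon_1+\mathbb E'|\langle H_d,Ag_0\rangle|.$$

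By (8), the terms of $g_0$ farther than $R+\rho$ from $\mathcal P$ contribute at most $1/M$. Apply Lemma 2(ii) to each remaining term, and then Jensen's inequality:

$$\Pr(E)\le13\epsilon_1+\frac1M+M^2e^{\frac32(R+\rho)^2}\Big(\sum_{P^*\in\mathcal P}\mathbb E'\langle H_d,K_{P^*}H_d\rangle\Big)^{1/2}.\tag{9}$$

**Step 4: Averaging over the shift.** The set $\mathcal P$ does not depend on $d$. We may therefore integrate $d$ out of (4):

$$\mathbb E'\langle H_d,K_{P^*}H_d\rangle\le\mathbb E\Big[\mathbf 1_E(\omega)\mathbf 1_E(\omega')\exp\Big(-\frac{\|w(\omega)-w(\omega')\|^2}{2n^4}\Big)\Big]\le\kappa+e^{-2n^2}.$$

The last inequality holds because, on $E$, filters with different sign patterns are at least $2n^3$ apart.

By Lemma 4, the last term of (9) is at most $e^{O(\ell^4)}2^{-r^4/2}$. Since $\ell\le2c_1r$, this tends to zero when $c_1$ is small. This proves (5), and hence Proposition 3. ∎

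### A.7 Proof of Corollary 1

(a) A factor $\mathcal N(\mu,\sigma^2)$ contributes

$$\tfrac12(\mu^2+\sigma^2-1-\log\sigma^2)\ge\tfrac14(\mu^2+\sigma^2-2)$$

to the KL divergence, and every contribution is nonnegative. So the size of $f$ is at most $\max(N,D,\sqrt{4\,\mathrm{KL}+2})$. For large $r$, the claim follows from Proposition 2.

(b) The data $y$ consist of at most $n/4$ real numbers, each with unit Gaussian noise and conditional mean in $[-1,1]$. Hence

$$\int\sup_wp(y\mid w)\,dy\le\big(1+2/\sqrt{2\pi}\big)^{n/4}\le2^{n/4}.$$

Each sign pattern has prior probability $2^{-n}$, so $\mathbb E\max_t\Pr(s=t\mid y)\le2^{-3n/4}$. By Markov's inequality, the posterior violates the first condition in (1) with probability at most $2^{-n/4}$.

The event in the second condition has prior failure probability at most $2/n$. By Markov's inequality again, the posterior violates that condition with probability at most $2r/n$. ∎
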